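# Trading variables for sparsity in outer approximations of polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dey, Iroume and Molinaro [5] showed that neither a rotation nor an exponential budget of dense cuts makes every polytope easy to approximate by sparse inequalities. We consider a third resource, a budget of variables. For polytopes in $\mathbb R^n$, formulations with $N$ variables and cuts with $k$ nonzeros, we ask: (1) How small can the distance to the polytope be made if the new variables are linear in the old ones? (2) How small can the relative gap be made? (3) Do general extended formulations outperform linear ones? (4) What is the gap along a random direction? With $\delta=(k/N)^{k/(n-k)}$, the worst-case answers are as follows. (1) $\Theta(\sqrt n\,\delta)$. (2) $\sqrt n\,\delta$, up to a factor $O(\sqrt{\log N})$. (3) Yes: for $k=n/100$, $3n$ general variables give a better guarantee than $n^{25}$ linear ones. (4) $\Theta(\delta^2)$ times the mean width for small $\delta$, which is optimal among all centrally symmetric extended formulations.

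## 1 Introduction

Integer programming solvers prefer cuts with few nonzero coefficients, and Dey, Molinaro and Wang [6] began the study of what this preference costs. The paper [5] then tested several remedies. It gave a polytope in $[-1,1]^n$ whose $(n/100)$-sparse closure stays at distance $\Omega(\sqrt n)$ after $e^{\Omega(n)}$ dense cuts are added. For sparsity $n/200^3$, the same polytope resists every rotation.

A dense row, however, can do more than cut off points. It defines a slack variable, which later cuts can use at the price of one nonzero. Dense cuts and rotations are thus special cases of one operation: choose $N$ variables, then add all cuts that are sparse in them. One polytope for which extra variables help is exhibited in [6]. Here we ask what they guarantee for *every* polytope.

1. Slack variables are affine functions of the original ones. With $N$ variables of this kind, how close do $k$-sparse cuts come to the polytope?
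2. A small distance can hide a large integrality ratio. How small can the gap be made relative to the range of the objective function?
3. In a general extended formulation, the original variables need not determine the new ones. Does this freedom help?
4. Often only typical objective functions matter. What is the gap along a random direction, and can general extended formulations reduce it?

We settle the first question up to a constant factor and the second up to $O(\sqrt{\log N})$. We answer the third by a polynomial separation, without determining the optimal nonlinear rate. For the fourth we find the exact order among centrally symmetric formulations. For arbitrary formulations the lower bound has $N^{3/2}$ in place of $N$.

The quantity $\delta$ is known as the Euclidean error of $k$-term approximation from $N$ vectors. Akçakaya and Tarokh [1] proved a lower bound, and Mulayoff and Michaeli [10] obtained matching exponents when $k$ divides $n$. Those lower bounds do not apply to closures, which may add up any number of sparse cuts. The case $k=1$ is approximation by polytopes with few facets, studied by Barvinok [3]. Our hard instances are random polytopes in the tradition of Gluskin [7], and the counting in Section 7 follows Rothvoß [12] and Litvak, Rudelson and Tomczak-Jaegermann [8].

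Section 2 fixes notation and Section 3 states the four theorems. Sections 4–7 prove them in order.

## 2 Preliminaries

### 2.1 Definitions

Throughout, $n$ is sufficiently large, and $c,C$ denote positive absolute constants that may change from line to line. For a small absolute constant $c_0$, we assume
$$1\le k\le 0.99n,\qquad n\le N\le e^{c_0n},\qquad\text{and put}\qquad \delta=\delta(N)=(k/N)^{k/(n-k)}.$$
Thus $N^{-99}\le\delta\le1$ and $\binom Nk\delta^{n-k}\le e^k$. We write $\|\cdot\|$ for the Euclidean norm, $B$ for its unit ball, and $h_K(a)=\max_{x\in K}ax$. The polytope $P\subset\mathbb R^n$ is always full-dimensional. Its width in direction $a$ is $w_P(a)=h_P(a)+h_P(-a)$.

As in [5, 6], $Q^k$ is the set defined by all valid inequalities for $Q$ with at most $k$ nonzero coefficients. A *lift* of $P$ is a polytope $Q\subset\mathbb R^N$ with an affine map $\pi$ such that $\pi(Q)=P$. Lifts with fewer variables are padded with zeros. We study the relaxation
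$$P^k_Q=\pi(Q^k\cap\operatorname{aff}Q).$$
The equations of $Q$ are kept, just as a solver keeps the rows defining its slacks. Put $gap(a)=h_{P^k_Q}(a)-h_P(a)$. The Hausdorff distance and the *relative gap* are
$$d(P,P^k_Q)=\max_{a\ne0}\frac{gap(a)}{\|a\|},\qquad \gamma(P,P^k_Q)=\max_{a\neq0}\frac{gap(a)}{w_P(a)}.$$
The relative gap is affinely invariant. If $P=-P$, then $1+2\gamma$ is the least $\lambda$ with $P^k_Q\subseteq\lambda P$.

### 2.2 Linear lifts

A lift is *linear* if $\dim Q=n$. Up to additive constants, its variables are then the forms $sx$ for $s$ in a spanning set $S\subset\mathbb R^n$, which we call a *dictionary*. Let $\Sigma_k(S)$ be the set of linear combinations of at most $k$ elements of $S$. The relaxation becomes
$$P^k_S=\{x:\ vx\le h_P(v)\ \ \forall v\in\Sigma_k(S)\}.$$
A rotation corresponds to an orthonormal basis $S$. Adding the normal of a dense cut to $S$ is at least as strong as adding the cut.

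The next lemma refines the block dictionary of [10] and does not need $k$ to divide $n$. It is proved in Appendix A.

**Lemma 1.** There is an absolute constant $\delta_0>0$ with the following property. Suppose $\delta\le\delta_0$ and let $r=\lceil n/\log_2(N/k)\rceil$. Then $r<k$, and there is a dictionary $S$ with $|S|+r\le N$ such that every $a\in\mathbb R^n$ is a convex combination $\sum_{j=0}^n\lambda_jv_j$ of vectors $v_j\in\Sigma_{k-r}(S)$ with
$$\|v_j\|\le(1+C\delta^2)\|a\|,\qquad \sum_j\lambda_j\|v_j-a\|\le C\delta\|a\|.$$

## 3 Main results

We begin with the distance used in [5].

**Theorem 2.**
1. Every $P\subseteq[-1,1]^n$ has a linear lift with $d(P,P^k_Q)\le C\sqrt n\,\delta$.
2. For some $P\subseteq[-1,1]^n$, every linear lift has $d(P,P^k_Q)\ge c\sqrt n\,\delta$.

For $k=n/100$ and fixed $\epsilon>0$, error $\epsilon\sqrt n$ is therefore reached with $O(n)$ rows used as variables. By [5], exponentially many are needed for small $\epsilon$ if they are used only as cuts.

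The relative gap is larger than the distance, measured against $\sqrt n$, would suggest.

**Theorem 3.**
1. If $N\ge4n$, every $P$ has a linear lift with $\gamma(P,P^k_Q)\le C\sqrt n\,\delta$.
2. For some $P=-P$ with at most $4N^7$ facets, every linear lift has $\gamma(P,P^k_Q)\ge c\sqrt{n/\log N}\,\delta$.
3. If $\sqrt{n/\log N}\,\delta\ge C$, this lower bound also holds for a polytope with vertices in $\{-1,1\}^n$.

Taking $N=n$ gives a 0/1 polytope whose relative gap is $\Omega(\sqrt{n/\log n})$ under every affine change of variables, even for $k=0.99n$. Taking $N=n^2$ and $k=\alpha n$ gives a threshold at $\alpha=1/3$. The worst relative gap grows polynomially for fixed $\alpha<1/3$ and tends to zero polynomially for fixed $\alpha>1/3$.

General lifts break this lower bound.

**Theorem 4.**
1. If $\delta\le\delta_0$, every $P=-P$ with $m$ facets has a lift with $\gamma(P,P^k_Q)\le C\delta\sqrt{\log m\,\log(N/k)}$.
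2. If $k\ge2$, every $P$ has a lift with $3n$ variables and $\gamma(P,P^k_Q)\le C\frac nk\,n^{1/4}\sqrt{\log n}$.

The first part reduces the relative gap of the polytope in Theorem 3(2) to $O(\delta\log N)$. For $k=n/100$, the second part guarantees $n^{1/4+o(1)}$, while linear lifts with $N=n^{25}$ cannot guarantee $n^{0.257}$. The proof adds variables that absorb the error of sparsifying a cut and cancel when the sparse cuts are summed.

Finally, along a random direction the error is squared. Let $\theta$ be uniform on the unit sphere, and let $\bar w(P)=\mathbb E\,w_P(\theta)$.

**Theorem 5.**
1. If $\delta\le\delta_0$, every $P$ has a linear lift with $\mathbb E\,gap(\theta)\le C\delta^2\,\bar w(P)$.
2. For some $P=-P$, every centrally symmetric lift, linear or not, satisfies
$$\Pr\big(gap(\theta)\ge c\,\delta^2\,\bar w(P)\big)\ge1-e^{-n}.$$
3. Part 2 holds for all lifts if $\delta$ is replaced by $\delta(N^{3/2})$. Moreover, for some $P\subseteq[-1,1]^n$, every lift has $d(P,P^k_Q)\ge c\sqrt n\,\delta(N^{3/2})^2$.

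In particular, let $N=n^\beta$ with fixed $\beta>1$. By Theorems 2 and 5, arbitrary lifts achieve distance $o(\sqrt n)$ for all $P\subseteq[-1,1]^n$ if and only if $k=\omega(n/\log n)$.

## 4 Distance under linear lifts

This section proves Theorem 2. Suppose $\delta\le\delta_0$ and $P\subseteq\sqrt nB$. The dictionary of Lemma 1 gives
$$h_{P^k_S}(a)\le\sum_j\lambda_jh_P(v_j)\le h_P(a)+\sqrt n\sum_j\lambda_j\|v_j-a\|\le h_P(a)+C\sqrt n\,\delta\|a\|.\tag{1}$$
If $\delta>\delta_0$, the standard basis gives distance at most $2\sqrt n\le C\sqrt n\,\delta$. This proves Part 1.

For Part 2, let $\kappa>0$ be a small absolute constant and set
$$m=N^3,\qquad M=N^7,\qquad T=6\sqrt{n\log N},\qquad \Delta=\kappa\delta n.$$

**Proposition 6.** There are $g_1,\dots,g_M\in[-1,1]^n$ such that
$$P=\{x\in[-1,1]^n:\ |g_ix|\le T\ \ \forall i\}$$
has the following property. For every dictionary $S$ with $|S|\le N$, some $i$ satisfies $h_{P^k_S}(g_i)>T+\Delta$.

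Since $h_P(g_i)\le T$ and $\|g_i\|\le\sqrt n$, Part 2 follows. The dictionary may depend on $P$ and be arbitrarily ill-conditioned, so we discretize the subspaces it spans. The following lemma is proved in Appendix B.

**Lemma 7.** There is a family $\mathcal F$ of at most $\big(e\binom Nk\big)^m$ tuples $(E_1,\dots,E_m)$ of $k$-dimensional subspaces with the following property. Let $|S|\le N$, and let $E'_1,\dots,E'_m$ be $k$-dimensional subspaces spanned by elements of $S$. Then for some tuple in $\mathcal F$ and all $i$, the orthogonal projections onto $E_i$ and $E'_i$ differ by at most $N^{-100}$ in operator norm.

*Proof of Proposition 6.* Draw the $g_i$ independently and uniformly from $[-1,1]^n$, and let $x_i$ be the sign vector of $g_i$. By Hoeffding's inequality, the conditions
$$g_ix_i\ge n/4,\qquad |g_jx_i|\le T\quad(j\ne i)\tag{2}$$
fail with probability at most $e^{-n/8}$ and $2N^{-18}$ respectively. For small $c_0$ and $\kappa$, they all hold with probability at least $3/4$, and $T+\Delta\le n/8$.

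Suppose that (2) holds and that some $S$ has $h_{P^k_S}(g_i)\le T+\Delta$ for all $i$. We show that this forces an event of probability less than $1/2$.

Write $\Sigma=\Sigma_k(S)$ and $\epsilon=\Delta/T$. Let $K$ be the convex hull of all the vectors $\pm g_j$ and $\pm Te_l$, so that $P=TK^\circ$. Define $K_i$ in the same way, omitting $\pm g_i$.

**Claim 1.** For every $i$, we have $g_i\in\Sigma+2\epsilon K_i$.

*Proof.* Since $P^k_S=T(K\cap\Sigma)^\circ$, polarity gives $g_i\in(1+\epsilon)\operatorname{conv}(K\cap\Sigma)$. Hence some $v\in K\cap\Sigma$ has $(1+\epsilon)vx_i\ge g_ix_i$. Write $v=tg_i+(1-|t|)w$ with $|t|\le1$ and $w\in K_i$. By (2),
$$(1+\epsilon)wx_i\le T+\Delta\le g_ix_i/2.$$
Therefore $(1+\epsilon)t+(1-|t|)/2\ge1$. This forces $t>0$ and $(1-t)/t\le2\epsilon$, and $g_i=v/t-\frac{1-t}{t}w$. ⋄

For an $m$-subset $J\subseteq[M]$, let $Z_J$ consist of the vectors $2\epsilon(p+\frac Tnq)$, where

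- $p$ is an average of $s=\lceil n/\log N\rceil$ vectors $\pm g_j$ with $j\notin J$, repetitions allowed;
- $q\in\mathbb Z^n$ and $\|q\|_1\le n$.

This set does not depend on $(g_i)_{i\in J}$. It has at most $(2M)^s8^n\le e^{Cn}$ elements, each of norm at most $4\Delta\le n/2$.

**Claim 2.** There are an $m$-subset $J$, a tuple $(E_i)_{i\in J}$ in $\mathcal F$ and points $z_i\in Z_J$ such that $\operatorname{dist}(g_i-z_i,E_i)\le7\kappa\delta\sqrt n$ for all $i\in J$.

*Proof.* By Claim 1,
$$g_i=v_i+2\epsilon\Big(\sum_{j\ne i}\alpha_{ij}g_j+Tu_i\Big),\qquad v_i\in\Sigma,\quad \sum_{j\ne i}|\alpha_{ij}|\le1,\quad \|u_i\|_1\le1.$$
For a random $m$-subset $J$, the sum of $|\alpha_{ij}|$ over distinct $i,j\in J$ has expectation at most $m^2/M\le1/n$. Fix $J$ for which this sum is at most $1/n$.

For $i\in J$, we make three changes inside the parentheses, each of norm at most $T/\sqrt n$.

- Delete the terms with $j\in J$.
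- Replace the remaining sum by an average of $s$ vectors $\pm g_j$ with $j\notin J$. Independent sampling has mean squared error at most $n/s$, so a suitable average exists (Maurey's argument).
- Round the coordinates of $Tu_i$ towards zero to multiples of $T/n$.

We obtain $z_i\in Z_J$ with $\|g_i-z_i-v_i\|\le6\epsilon T/\sqrt n=6\kappa\delta\sqrt n$. Since $S$ spans $\mathbb R^n$, each $v_i$ lies in a $k$-dimensional subspace spanned by elements of $S$. Apply Lemma 7 to these subspaces. As $\|g_i-z_i\|\le n$, the distances grow by at most $nN^{-100}\le\kappa\delta\sqrt n$. ⋄

Fix $z$ and a $k$-dimensional subspace $E$. The points $g\in[-1,1]^n$ with $\operatorname{dist}(g-z,E)\le t\sqrt n$ lie in the product of a ball of radius $\sqrt n$ in $E$ and a ball of radius $t\sqrt n$ in $E^\perp$. The unit ball of $\mathbb R^j$ has volume at most $(2\pi e/j)^{j/2}$, so this product has volume at most $(4\pi e)^{n/2}t^{n-k}$. A uniform point of the cube lies in it with probability at most $3^nt^{n-k}$.

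For each $J$, condition on $(g_j)_{j\notin J}$ and take a union bound over the tuples and the points $z_i$. Summing over $J$, the conclusion of Claim 2 has probability at most
$$\Big[M\cdot e\tbinom Nk\cdot e^{Cn}\cdot3^n(7\kappa\delta)^{n-k}\Big]^m\le\big[e^{C'n}(7\kappa)^{n/100}\big]^m.$$
Here $C'$ does not depend on $\kappa$, so the bound is below $1/2$ for small $\kappa$. ∎

## 5 Relative gap under linear lifts

We turn to Theorem 3. Apply John's theorem to $L=\{a:w_P(a)\le1\}$. After an affine change of coordinates,
$$0\in P,\qquad \|a\|\le w_P(a)\le\sqrt n\,\|a\|\quad\forall a.\tag{3}$$
Then $0\le h_P\le w_P$, so $P\subseteq\sqrt nB$. For $\delta\le\delta_0$, Part 1 follows from (1).

For $\delta>\delta_0$ we use [3, Lemma 3.1]: there is $S\subseteq L$ with $|S|\le4n$ and $\max_{a\in L}|ax|\le3\sqrt n\max_{s\in S}|sx|$ for all $x$. Every $x\in P^k_S$ has $|sx|\le1$ for $s\in S$. Hence $\gamma\le3\sqrt n\le C\sqrt n\,\delta$.

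Part 2 follows from Proposition 6, because $w_P(g_i)\le2T$.

For Part 3, take $P$ from that proposition and assume $\Delta\ge6T$. Define
$$P'=\operatorname{conv}\{x\in\{-1,1\}^n:\ |g_ix|\le2T\ \ \forall i\}.$$
Given $x\in P$, let $X\in\{-1,1\}^n$ have independent coordinates and mean $x$. Hoeffding's inequality gives $q:=\Pr(X\notin P')\le2MN^{-18}\le1/(2n)$. Conditioning on this event and its complement, we write $x=(1-q)x'+qx''$ with $x'\in P'$ and $x''\in[-1,1]^n\subseteq nP$.

Since $P'=-P'$, this shows $P\subseteq P'+\frac12P$, and so $h_P\le2h_{P'}$. Thus $P'$ is full-dimensional and $(P')^k_S\supseteq\frac12P^k_S$ for every $S$. In some direction $g_i$, the gap of $P'$ is therefore at least $(T+\Delta)/2-2T\ge\Delta/4$, while its width is at most $4T$. ∎

## 6 Strengthening by nonlinear lifts

Theorem 4 rests on two classical results. The first is the dual form of the bound of Carl and Pajor on Gelfand numbers of operators from $\ell_1^M$ to a Hilbert space.

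**Theorem 8 ([4]).** Let $w_1,\dots,w_M\in\mathbb R^n$, with $M\ge2$, and let $r\ge1$. There are $f_1,\dots,f_M\in\mathbb R^r$ such that for every $x\in\mathbb R^n$, some $z\in\mathbb R^r$ satisfies
$$|w_ix+f_iz|\le C\sqrt{(\log M)/r}\;\|w_i\|\,\|x\|\qquad\forall i.$$

The second combines the $MM^*$ estimate, Sudakov's inequality and the low $M^*$ estimate applied to the polar body.

**Theorem 9 ([2, Chapters 4, 6 and 7]).** For every convex body $L=-L$ in $\mathbb R^n$, there is an ellipsoid $\mathcal E=-\mathcal E$ such that:

- for all $\rho>0$, $L$ is covered by $\exp(Cn\log^2n/\rho^2)$ translates of $\rho\mathcal E$;
- for all $1\le r\le n$, some subspace $F$ of dimension at most $r$ satisfies $\mathcal E\subseteq C\sqrt{n/r}\,L+F$.

We first control the gap in a prescribed list of directions.

**Lemma 10.** Let $P\subseteq\sqrt nB$, let $1\le r<k$, and let $S$ be a dictionary. Suppose that each of $a_1,\dots,a_m$ is a convex combination $a_i=\sum_{j=0}^n\lambda_{ij}v_{ij}$ of vectors in $\Sigma_{k-r}(S)$. Put $\sigma_i=\sum_j\lambda_{ij}\|v_{ij}-a_i\|$. Then $P$ has a lift with $|S|+r$ variables such that
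$$gap(a_i)\le C\sigma_i\sqrt{n\log(mn)/r}\qquad\forall i.$$

*Proof.* Apply Theorem 8 to the vectors $w_{ij}=v_{ij}-a_i$. With $\tau=C\sqrt{n\log(mn)/r}$, each vertex $x$ of $P$ has a vector $z=z(x)$ such that
$$|w_{ij}x+f_{ij}z|\le\tau\|w_{ij}\|\qquad\forall i,j.$$
Put $\bar f_i=\sum_j\lambda_{ij}f_{ij}$. Since $\sum_j\lambda_{ij}w_{ij}=0$, averaging gives $|\bar f_iz|\le\tau\sigma_i$.

Let $Q$ be the convex hull of the points $((sx)_{s\in S},z(x))$ over all vertices $x$, and let $\pi$ recover $x$ from the first group of coordinates. The inequalities
$$v_{ij}x+(f_{ij}-\bar f_i)z\le h_P(a_i)+\tau\|w_{ij}\|+\tau\sigma_i$$
are valid for $Q$. On $\operatorname{aff}Q$, each can be written with at most $(k-r)+r$ variables. Summing them with weights $\lambda_{ij}$ eliminates $z$ and leaves $a_ix\le h_P(a_i)+2\tau\sigma_i$. ∎

*Proof of Theorem 4.* Normalize $P$ as in (3), keeping $P=-P$ in Part 1.

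For Part 1, apply Lemma 10 to the $m\ge n$ facet normals, with $S$ and $r$ from Lemma 1. We get $gap(a_i)\le\epsilon\|a_i\|\le2\epsilon h_P(a_i)$, where $\epsilon=C\delta\sqrt{\log m\,\log(N/k)}$. Hence $P^k_Q\subseteq(1+2\epsilon)P$, that is, $\gamma\le\epsilon$.

For Part 2, put
$$r=\lfloor k/2\rfloor,\qquad q=\lceil n/r\rceil\le Cn/k,\qquad \rho=n^{1/4}\sqrt{\log n}.$$
Take $\mathcal E$ and $F$ from Theorem 9 for $L=\{a:w_P(a)\le1\}$. Choose $a_1,\dots,a_m\in L$ with $L\subseteq\bigcup_i(a_i+2\rho\mathcal E)$ and $\log m\le C\rho^2$.

Split the coordinates into $q$ blocks of size at most $r$. Each $a_i$ is the average of its $q$ block restrictions, each multiplied by $q$. By Cauchy–Schwarz, this decomposition has $\sigma_i\le2\sqrt q\,\|a_i\|\le2\sqrt q$. Lemma 10, with the standard basis as dictionary, gives a lift with $n+r$ variables and
$$h_{P^k_Q}(a_i)\le Cq\rho.\tag{4}$$
Now add the variables $sx$, where $s$ runs over an $\mathcal E$-orthonormal basis of $\mathbb R^n$ and a basis of $F$. There are at most $2n+2r\le3n$ variables in total, and (4) remains true.

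Let $a\in L$, and write $a=a_i+b$ with $b\in2L\cap2\rho\mathcal E$. Splitting the $\mathcal E$-orthonormal basis into $q$ blocks of size at most $r$ gives $b=\sum_jb_j$ with $\sum_j\|b_j\|_{\mathcal E}\le2\sqrt q\,\rho$. By the choice of $F$, there are $v_j\in b_j+F$ with $w_P(v_j)\le C\sqrt q\,\|b_j\|_{\mathcal E}$. Hence $\sum_jw_P(v_j)\le Cq\rho$.

The remainder $f=b-\sum_jv_j$ lies in $F$ and has $w_P(f)\le2+Cq\rho$. Each of the forms $v_jx$ and $fx$ uses at most $2r\le k$ variables. Therefore
$$gap(a)\le h_{P^k_Q}(a)\le h_{P^k_Q}(a_i)+\sum_jh_P(v_j)+h_P(f)\le Cq\rho.\qquad∎$$

## 7 Random directions and limits of arbitrary lifts

It remains to prove Theorem 5. For Part 1, take $S$ from Lemma 1 and a uniformly random rotation $U$. For each unit vector $a=\sum_j\lambda_jv_j$,
$$\mathbb E_U\,h_{P^k_{US}}(Ua)\le\sum_j\lambda_j\,\mathbb E_U\,h_P(Uv_j)\le(1+C\delta^2)\,\mathbb E\,h_P(\theta).$$
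Average over $a$ and choose the best $U$. Since $\mathbb E\,h_P(\theta)=\bar w(P)/2$, Part 1 follows.

The lower bounds use a theorem of Naszódi, Nazarov and Ryabogin.

**Theorem 11 ([11]).** Let $K$ be a convex body of dimension at most $k$ with centroid $z$, and let $0<t<1/2$. There is a polytope $W$ with at most $(C/t)^{k/2}$ vertices such that $(1-t)K+tz\subseteq W\subseteq K$.

Set $\mu=1$ when treating centrally symmetric lifts and $\mu=N$ when treating all lifts. For a small absolute constant $\kappa>0$, put
$$\epsilon=\kappa\,\delta^2\mu^{-k/(n-k)}\ge N^{-300},\qquad \Phi=\tbinom Nk(C\mu/\epsilon)^{k/2}.$$
In the two cases, $\epsilon$ equals $\kappa\delta^2$ and $\kappa\delta(N^{3/2})^2$ respectively.

**Claim 3.** There is a family $\mathcal R$ of at most $\exp(\Phi N^3)$ compact sets with the following property. For every $P\subseteq B$ and every lift $Q$ of the given type, some $R\in\mathcal R$ satisfies $P\subseteq R$ and $R\cap B\subseteq P^k_Q+8\epsilon B$.

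*Proof.* By John's theorem, identify $\operatorname{aff}Q$ with $\mathbb R^D$, where $D\le N$, so that $B\subseteq Q\subseteq NB$ and $-Q\subseteq\mu Q$. Write $\tilde Q=Q^k\cap\operatorname{aff}Q$.

For each set $I$ of $k$ variables, let $K_I$ be the intersection of $Q^\circ$ with the span of their linear parts. Then $\tilde Q=(\bigcup_IK_I)^\circ$ and $-K_I\subseteq\mu K_I$. Apply Theorem 11 to $K_I$ with $t=\epsilon/(2\mu)$. Since
$$(1-\epsilon)K_I-tz\subseteq(1-\epsilon+t\mu)K_I\subseteq(1-t)K_I,$$
the resulting polytope satisfies $(1-\epsilon)K_I\subseteq W_I\subseteq K_I$. Thus the vertices $v$ of all the $W_I$ give at most $\Phi$ inequalities $vy\le1$, with $\|v\|\le1$, which define a set between $\tilde Q$ and $\tilde Q/(1-\epsilon)$.

Round each $v$ to a point $v'$ of a fixed $(\epsilon/N)$-net of the unit ball, and put
$$H=\{y\in NB:\ v'y\le1+\epsilon\ \ \forall v'\}.$$
Then $Q\subseteq H\subseteq\frac{1+2\epsilon}{1-\epsilon}\tilde Q$, so $(1-3\epsilon)H\subseteq\tilde Q$.

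Since $\pi(B)\subseteq B$, both $\pi(0)$ and the linear part of $\pi$ have norm at most 1. Round $\pi$ to a map $\pi'$ from a fixed net, with error at most $\epsilon$ on $NB$. Define $R=\pi'(H)+\epsilon B$, which contains $P$.

If $u\in R\cap B$, some $y\in H$ has $\|\pi(y)-u\|\le2\epsilon$. The point $(1-3\epsilon)\pi(y)+3\epsilon\pi(0)$ then belongs to $P^k_Q$ and is within $8\epsilon$ of $u$.

Finally, the standard bound on the size of nets shows that the logarithm of the number of choices of $D$, $H$ and $\pi'$ is at most $C(\Phi+n)N\log(N/\epsilon)\le\Phi N^3$. ⋄

Let $\nu$ be a probability measure on the unit sphere with density at most $4^n$ relative to the uniform measure. Draw $M=\lceil4e^n\Phi N^3\rceil$ independent points $u_i$ from $\nu$, and let $P=\operatorname{conv}\{\pm u_i\}$. This polytope is almost surely full-dimensional.

A fixed $R$ with $\nu(R)<1-e^{-n}/2$ contains $P$ with probability at most $e^{-2\Phi N^3}$. We can therefore fix $P$ so that no such $R\in\mathcal R$ contains it. By Claim 3, every lift of the given type satisfies
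$$\nu\{u:\ h_{P^k_Q}(u)\ge1-8\epsilon\}\ge1-e^{-n}/2.$$

On the other hand, the cap $\{u:uu_i>1-9\epsilon\}$ has uniform measure at most $(18\epsilon)^{(n-1)/2}$. Using $N^3\epsilon^{-1/2}\le e^{Cn}$, we obtain
$$\nu\{u:\ h_P(u)>1-9\epsilon\}\le2M4^n(18\epsilon)^{(n-1)/2}\le e^{Cn}\Phi\,\epsilon^{n/2}\le e^{C'n}\kappa^{(n-k)/2}.$$
For small $\kappa$, this is at most $e^{-n}/2$. Hence $gap(u)\ge\epsilon$ with $\nu$-probability at least $1-e^{-n}$.

Taking $\nu$ uniform proves both statements about random directions, since $\bar w(P)\le2$.

For the distance bound, take $\nu$ uniform on the unit vectors with $\|u\|_\infty\le2/\sqrt n$. This set has uniform measure at least $4^{-n}$, because a standard Gaussian vector has all its coordinates between 1 and 2 in absolute value with at least that probability. Then $\frac{\sqrt n}2P\subseteq[-1,1]^n$, and every lift of this polytope leaves distance at least $\epsilon\sqrt n/2$. ∎

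## Appendix A

*Proof of Lemma 1.* Put $\ell=\log_2(N/k)\le n$, so that $r\le2n/\ell$. Since $\delta\ge2^{-100k\ell/n}$, a small $\delta_0$ makes $k\ell/n$, and hence $\ell$, larger than any prescribed constant. In particular, $N/n\ge2^\ell/\ell$ and $k':=k-11r\ge k/2$.

We first construct $S$, containing the standard basis, such that
$$\operatorname{dist}(a,\Sigma_{k-r}(S))\le C\delta\|a\|\qquad\forall a.\tag{5}$$
Scale $a$ so that $\|a\|=\sqrt n$. Write $a=z+u$ with $z\in\mathbb Z^n$ and $u\in[1,2)^n$. Then $\|z\|_1\le3n$.

*The integer part.* Describe $z$ by a word of length at most $4n$ in the instructions "add 1", "subtract 1" and "move to the next coordinate". Cut the word into at most $10r$ pieces of length $\lfloor\ell/2\rfloor$, padding the last with moves. A piece and its starting coordinate determine an integer vector. Put all possible such vectors in $S$. There are at most $n3^{\ell/2}\le N/8$ of them, and $z\in\Sigma_{10r}(S)$.

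*The remainder.* Let
$$b=\Big\lfloor\frac{(\ell-6)k'}{n-k'}\Big\rfloor-1\ge1,\qquad p=\Big\lceil\frac{(n-k')b}{k'}\Big\rceil.$$
List the pairs $(i,t)$ with $k'<i\le n$ and $1\le t\le b$ lexicographically. Cut the list into $k'$ consecutive, possibly empty, pieces of length at most $p$. Each piece consists of at most $p/b+2$ runs of the form $\{(i,t):t_i<t\le t'_i\}$, with distinct $i$. For the $j$th piece, put in $S$ all vectors
$$e_j+\sum_{\text{runs}}m_i2^{-t'_i}e_i,\qquad m_i\in\mathbb Z,\quad 0\le m_i<2^{t'_i-t_i+1}.$$
This adds at most $k'2^{p+p/b+2}\le k2^{\ell-2}=N/4$ vectors. As $r\le n\le N/8$, we have $|S|+r\le N$.

For $j=1,\dots,k'$, subtract from $u$ a vector of the $j$th piece multiplied by $u_j$. Choose $m_i=\lfloor2^{t'_i}\rho_i/u_j\rfloor$, where $\rho_i$ is the current value of coordinate $i$. Inductively $0\le\rho_i<2^{1-t_i}$, so this choice is allowed and leaves a value in $[0,2^{1-t'_i})$.

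At the end, the first $k'$ coordinates vanish and the others lie in $[0,2^{1-b})$. Since $k\le0.99n$,
$$\frac{k'}{n-k'}\le99,\qquad \frac k{n-k}-\frac{k'}{n-k'}\le\frac{Cr}n\le\frac{C}\ell.$$
Thus $2^{1-b}\le C\delta$, which proves (5) with a constant independent of $\delta_0$.

Let $\eta=C\delta$ be the bound in (5), and decrease $\delta_0$ so that $\eta\le1/2$. Every unit vector has inner product at least $\sqrt{1-\eta^2}$ with some unit vector of $\Sigma_{k-r}(S)$. The convex hull of the latter vectors therefore contains $\sqrt{1-\eta^2}\,B$. By Carathéodory's theorem, $a=\sum_{j=0}^n\lambda_jv_j$ with $v_j\in\Sigma_{k-r}(S)$ and $\|v_j\|=\|a\|/\sqrt{1-\eta^2}$. Finally,
$$\sum_j\lambda_j\|v_j-a\|^2=\frac{\eta^2}{1-\eta^2}\|a\|^2,$$
and Cauchy–Schwarz gives the second bound of the lemma. ∎

## Appendix B

*Proof of Lemma 7.* We use Warren's bound in the form of [9, Theorem 6.2.1]: if $s\ge V\ge2$, then $s$ real polynomials of degree at most $D$ in $V$ variables have at most $(50Ds/V)^V$ sign patterns.

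List $S$ as $N$ vectors, allowing repetitions, and fix the indices of a basis for each $E'_i$. There are $\binom Nk^m$ choices. By Cramer's rule, each entry of the projection onto $E'_i$ is a ratio of polynomials of degree at most $2k$ in the $Nn$ entries of $S$. Its denominator is a positive Gram determinant.

Comparing all these entries with the multiples of $N^{-101}$ in $[-1,1]$ amounts to reading the signs of at most $3mn^2N^{101}$ polynomials. There are at most $N^{CNn}\le e^m$ outcomes. Put one tuple in $\mathcal F$ for each outcome that occurs. Two tuples with the same outcome have projections that differ by at most $N^{-101}$ entrywise, and hence by at most $N^{-100}$ in operator norm. ∎
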